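# Discounted Multilevel Risk-Averse Linear Programs Can Depend Chaotically on the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel models of Eckstein, Eskandani and Fan apply a law-invariant coherent risk measure to the remaining cost at every stage, and obtain time consistency from constraints. That guarantee holds for a fixed final horizon $T$. One might expect discounting to make a distant horizon irrelevant, as it does for nested risk measures. This paper shows that it need not, and identifies the risk measures for which it does.

Fix any discount factor in $(0,1)$, any continuous piecewise-linear map $g$ of a cube into itself, and any law-invariant coherent risk measure that is not a weighted average of expectation and worst outcome. We construct a stationary linear model, with deterministic constraints and a single i.i.d. Bernoulli price, whose unique optimal first decision contains the iterate $g^T(y)$. The point $y$ enters only through a bounded terminal cost, and the solution survives small changes of the prices. For the excluded measures, horizon effects decay geometrically if prices are independent and solutions are unique. If prices may have one period of memory, only expectation and worst outcome remain exceptional.

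Consequently, one fixed model produces every binary sequence of first decisions as its terminal cost varies, and for another it is undecidable whether the first decision settles. For average value at risk and mean-semideviation, with discount factor below $1/2$, both phenomena also occur with finitely many states and actions.

## 1 Introduction

Among law-invariant coherent risk measures, only expectation and worst outcome are time consistent (Kupper and Schachermayer 2009, A. Shapiro 2012). Eckstein, Eskandani and Fan (2014) propose to keep the desired measure anyway, and to constrain each stage's plan to be optimal for all later recourse problems. This is consistent planning in the sense of Strotz (1955). They prove that the resulting models are weakly time consistent, and that three-stage linear instances are $\mathcal{NP}$-hard for two standard measures. Sugishita and Carvalho (2026) study the complexity of general multilevel linear programs.

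We examine a different limit of the approach. Its recourse problems all share one final horizon, whereas in practice the horizon is often a truncation that is rolled forward. For a nested model with bounded costs and discount factor $\beta$, this is harmless: the Bellman operator is a contraction, so the truncation error is $O(\beta^T)$ (see Ruszczyński 2010). In finite risk-neutral Markov models, the first decision is even exactly optimal for the infinite horizon once $T$ is large (J. F. Shapiro 1968). Bäuerle et al. (2026) study related questions for the entropic criterion, and Cohen and Elliott (2009) discuss moving horizons for risk measures.

Our main result, Proposition 8, shows that multilevel models have no general guarantee of this kind. The first decision, viewed as a function of $T$, can follow any continuous piecewise-linear dynamical system. This happens for arbitrarily heavy discounting and arbitrarily mild risk aversion. Every recourse problem in the construction has a unique solution, so tie-breaking plays no part. With independent prices, the exceptional measures are exactly the weighted averages of expectation and worst outcome, a larger class than the time-consistent ones.

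The closest earlier results that we know of concern other preferences. Periodic behavior arises for sophisticated present-biased agents (O'Donoghue and Rabin 2001) and in value iteration for general-sum Markov games (Zinkevich et al. 2005). Bayraktar et al. (2022) show that equilibrium values of time-inconsistent stopping problems can be discontinuous in the data. Grandmont (1985) finds complicated backward dynamics in overlapping-generations economies. The form of our result is inspired by Boldrin and Montrucchio (1986), who realize arbitrary smooth maps as optimal policies. Their dynamics run in calendar time, however, and their finite-horizon values converge.

Section 2 gives the setting and the positive results. Section 3 presents a three-variable example with a large truncation error. Sections 4 and 5 contain the general construction, and Section 6 derives arbitrary decision sequences and undecidability from it. Section 7 treats finite Markov models, and Section 8 concludes.

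## 2 Risk Measures and Stationary Problem Setting

### 2.1 Law-invariant coherent risk measures

All random variables take finitely many values, and $\|\cdot\|$ is the maximum norm.

**Definition 1 (RISK MEASURES)** *A* risk measure *is a real function $\rho$ of the distribution of a random cost that is monotone, convex, positively homogeneous and translation equivariant on every finite probability space. The* mean-max mixtures *are*
$$\rho_\lambda(Z)=(1-\lambda)\mathbb E[Z]+\lambda\max Z,\qquad \lambda\in[0,1].$$

Two standard examples are $\mathrm{AVaR}_\alpha$, the mean of the worst $\alpha$-fraction of outcomes, and $\mathrm{MSD}_\gamma(Z)=\mathbb E[Z]+\gamma\mathbb E[(Z-\mathbb E[Z])_+]$. Here $\alpha\in(0,1)$ and $\gamma\in(0,1]$. Neither is a mean-max mixture.

We use three standard facts.

- **(R1)** $|\rho(Z)-\rho(W)|\le\max|Z-W|$.
- **(R2)** For every $U$ there is a probability measure $Q$ with $\rho(U)=\mathbb E_Q[U]$ and $\rho(Z)\ge\mathbb E_Q[Z]$ for all $Z$ on the same space.
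- **(R3)** On a space with rational probabilities, $\rho(\mathbb E[Z\mid\mathcal A])\le\rho(Z)$ for every partition $\mathcal A$.

For (R3), split the space into equally likely atoms and average over the permutations that preserve each cell.

For rational $a\in(0,1)$, let $h(a)$ be the risk of the indicator of an event of probability $a$. This function is nondecreasing, with values in $[0,1]$. Set $\lambda=\inf_a h(a)$. The following elementary fact is related to the characterization of additive statistics by Mu et al. (2024).

**Proposition 2** *If $\bar Z_n$ is the average of $n$ independent copies of a variable $Z$ with rational probabilities, then $\rho(\bar Z_n)\to\rho_\lambda(Z)$. If $\rho$ is not a mean-max mixture, then $h(a)>\lambda+(1-\lambda)a$ for some rational $a\in(0,1)$.*

*Proof.* We may assume that $\mu=\mathbb E[Z]$ is less than $M=\max Z$. For $0<\epsilon<M-\mu$,
$$\bar Z_n\le\mu+\epsilon+(M-\mu)\mathbf 1\{\bar Z_n>\mu+\epsilon\}.$$
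The probability of this event tends to zero, so $\limsup\rho(\bar Z_n)\le\mu+\epsilon+\lambda(M-\mu)$. Conversely, (R3) gives $\rho(\bar Z_n)\ge\mu_n+\lambda(M-\mu_n)$, where $\mu_n=\mathbb E[\bar Z_n\mid\bar Z_n<M]\to\mu$. This proves the first claim.

Convexity gives $\rho(Z)\ge\rho(\bar Z_n)$, and hence $\rho(Z)\ge\rho_\lambda(Z)$. Suppose that $h(a)\le\lambda+(1-\lambda)a$ for all rational $a$. Write $Z$ as its minimum plus a nonnegative combination of indicators of upper level sets. Subadditivity then gives $\rho(Z)\le\rho_\lambda(Z)$. Thus $\rho=\rho_\lambda$ for rational probabilities. Equality extends to all probabilities by approximating a distribution from above and below in stochastic order, keeping its support. □

### 2.2 Stationary discounted models

Decisions $x_0,\dots,x_T$ alternate with i.i.d. finite-valued observations $\xi_0,\xi_1,\dots$, where $\xi_t$ is revealed just after $x_t$ is chosen. The value $\xi_{-1}$ is fixed.

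**Definition 3 (STATIONARY LINEAR MODEL)** *A* model *consists of the following data, none depending on $T$:*

- *A discount factor $\beta\in(0,1)$.*
- *Nonempty polytopes $X_0\subseteq X$ and $G\subseteq X\times X$, such that every $x\in X$ has a successor $x'$ with $(x,x')\in G$. The constraints are $x_0\in X_0$ and $(x_{t-1},x_t)\in G$.*
- *Price vectors $C_t=C(\xi_{t-1},\xi_t)$.*
- *A terminal cost $f(x_T,\xi_T,\dots,\xi_{T+\ell})$ that is convex and piecewise linear in $x_T$.*

*The model has* independent prices *if $C_t$ does not depend on $\xi_{t-1}$ and $f$ does not depend on $\xi_T$.*

The cost remaining in period $t$ is
$$Z_t=\sum_{j=t}^T\beta^{j-t}C_j^\top x_j+\beta^{T+1-t}f .$$
Following Eckstein et al., we define solutions by backward recursion. A plan starting in period $t$ is *admissible* if its first decision is feasible and, when $t<T$, its continuation after each value of $\xi_t$ is optimal. It is *optimal* if it minimizes $\rho(Z_t\mid\xi_0,\dots,\xi_{t-1})$ among admissible plans. To match their notation, charge each cost to a copy of the decision in the next stage. By homogeneity, discounting to period $0$ instead of period $t$ changes nothing.

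A model is *determinate* if, for every $T$, the top-level problem and the recourse problems from all states in $X$ have unique optimal plans. Such a model is strongly time consistent in the sense of their Definition 9.

### 2.3 Horizon stability

Let $J_T(x)$ be the infimum of $\rho(Z_0)$ over admissible plans with $x_0=x$.

**Definition 4 (HORIZON STABILITY)** *A model is* horizon stable *if there is a constant $B$ with $|J_T(x)-J_{T'}(x)|\le B\beta^T$ for all $x\in X_0$ and $T'\ge T$.*

In that case, an optimal first decision for horizon $T$ loses at most $2B\beta^T$ at every longer horizon.

**Proposition 5** *If $\rho$ is $\mathbb E$ or $\max$, every model is horizon stable. If $\rho$ is any mean-max mixture, every determinate model with independent prices is horizon stable.*

*Proof.* Let $V_0(x,i)=\rho(f\mid x_T=x,\ \xi_T=i)$ and
$$V_{n+1}(x,i)=\min_{x':(x,x')\in G}\rho\big(C(i,\xi)^\top x'+\beta V_n(x',\xi)\big).\tag{1}$$
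These functions are convex and piecewise linear in $x$, so the minima exist. We claim that $V_n$ is the optimal recourse value with $n$ decisions left, and that
$$J_T(x)=\rho\big(C_0^\top x+\beta V_T(x,\xi_0)\big).$$

For $\mathbb E$ and $\max$, this follows by induction from $\rho(Z)=\rho(\rho(Z\mid\xi))$. In the second case, a recourse problem depends only on the state and the number of periods left. Uniqueness therefore makes all admissible plans deterministic. Their costs in different periods are independent, and $\rho_\lambda$ is additive on independent sums, so the same induction applies.

By (R1), recursion (1) is a $\beta$-contraction in the supremum norm, which gives the result. □

A nested model satisfies (1) by definition, so it is horizon stable for every $\rho$.

## 3 A Simple AVaR Example

Our constructions make each period forecast the next period's decision. A wrong forecast incurs a penalty that matters to the forecaster, but hardly matters to the period being forecast.

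Let $\rho=\mathrm{AVaR}_\alpha$, $\beta<1/2$ and $g(p)=|2p-1|$. Set $K=(1-\beta)/(1-2\beta)$, and take $0<6\epsilon<\beta(1-\alpha)$.

- The decisions are $(p_t,u_t,z_t)\in[0,1]^3$, with $u_t\ge g(p_t)$, $z_0=0$, and $z_t\ge|p_{t-1}-u_t|$ for $t\ge1$.
- The observation $\xi_t$ is $1$ with probability $\alpha$, and $0$ otherwise.
- The period cost is $2\epsilon u_t+\epsilon z_t+K\xi_t+(1-\xi_t)z_t$. A coordinate fixed at $1$ makes it linear.
- The terminal cost is $(1-\alpha)|p_T-y|$, where $y\in[0,1]$.

**Proposition 6** *This model is determinate, its optimal first decision has $p_0=g^T(y)$, and every $x=(p,u,0)\in X_0$ satisfies*
$$J_T(x)-\min J_T\ge\big(\beta(1-\alpha)-6\epsilon\big)\,|p-g^T(y)|.$$

*Proof.* Put $y_{T+1}=y$ and $y_t=g(y_{t+1})$. We show by backward induction that the optimal decision in period $t$ is $(y_{t+1},y_t,z^*)$, where $z^*=|p_{t-1}-y_t|$, or $z^*=0$ if $t=0$.

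Consider a feasible $(p,u,z)$, and put $\delta=|p-y_{t+1}|$ and $e=u-g(p)\ge0$. By induction, later decisions are deterministic, and only $z_{t+1}=\delta$ depends on the current choice.

The later terms $K\xi_j+(1-\xi_j)z_j$ have a discounted sum between $0$ and $\beta K/(1-\beta)=K-1$. Every outcome with $\xi_t=1$ is therefore at least as costly as every outcome with $\xi_t=0$. Hence the risk is the conditional mean given $\xi_t=1$. Up to a constant, this mean is $2\epsilon u+\epsilon z+\kappa\delta$ with $\kappa\ge\beta(1-\alpha)$, including when $t=T$.

Since $u-y_t\ge e-2\delta$ and $z-z^*\ge-e-2\delta$, the risk exceeds that of the claimed decision by at least
$$\epsilon e+\big(\beta(1-\alpha)-6\epsilon\big)\delta.$$
If $e=\delta=0$, the term $\epsilon z$ forces $z=z^*$. □

The map $g$ is a reflected tent map, so almost every orbit is dense. For such $y$ we have $\limsup_T|g^{T+1}(y)-g^T(y)|=1$. The loss from using the horizon-$T$ decision at horizon $T+1$ thus has upper limit at least $\beta(1-\alpha)-6\epsilon$.

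For comparison, all period and terminal costs lie in $[0,K+3\epsilon]$. A decision that minimizes only the first period's risk therefore loses at most $\beta(K+3\epsilon)/(1-\beta)$. As $\epsilon\to0$, the ratio of these two bounds tends to $(1-\alpha)(1-2\beta)$. For small $\alpha$ and $\beta$, an arbitrarily long look-ahead thus guarantees scarcely more than no look-ahead at all.

## 4 A Valuation Gap between Consecutive Periods

The example depends on AVaR ignoring good outcomes. For general $\rho$, we use an asset whose future income is worth more when assessed one period earlier. A forced sale at the seller's own valuation is then neutral for the seller, but costly for the preceding period.

Let the $\xi_t$ be Bernoulli variables with mean $\pi$, and let the asset pay $L_t=L(\xi_{t-1},\xi_t)\in[0,1]$. Define
$$S_N=\sum_{j=0}^N\beta^jL_j=L_0+\beta S'_N,\qquad r_N(i)=-\rho(-S_N\mid\xi_{-1}=i).$$
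By monotonicity and (R1), $r_N(i)$ increases to a limit $r(i)$, and
$$0\le r(i)-r_N(i)\le\beta^{N+1}/(1-\beta).\tag{2}$$
If a fraction $z$ is sold next period at price $r(\xi_0)$, the present risk is
$$\varphi_{N,i}(z)=\rho\big(-L_0-\beta(1-z)S'_N-\beta z\,r(\xi_0)\ \big|\ \xi_{-1}=i\big).$$
This function is convex on $\mathbb R$, and $\varphi_{N,i}(0)=-r_N(i)$.

**Proposition 7** *Let $\beta\in(0,1)$, and let $\rho$ be neither $\mathbb E$ nor $\max$. There are a rational $\pi\in(0,1)$, a rational-valued $L$, and constants $c,\sigma>0$ and $N_0\ge1$ such that*
$$\varphi_{N,i}(0)-\varphi_{N,i}(-\sigma)\ge c\sigma\qquad\text{for all }N\ge N_0,\ i\in\{0,1\}.\tag{3}$$
*If $\rho$ is not a mean-max mixture, one may take $L_t=\xi_t$.*

*Proof.* Suppose first that $\rho$ is not a mean-max mixture. Take $L_t=\xi_t$, so that nothing depends on $i$.

We begin by choosing $\pi$. With $a$ as in Proposition 2, the number $k=(1-h(a))/(1-a)$ is less than $1-\lambda$. Let $W\ge0$ have rational probabilities and $\mathrm P\{W>0\}\le1-a$. After refining the space, enclose $\{W>0\}$ in an event of probability $1-a$. Applying (R3) to this event and its complement gives $-\rho(-W)\le k\,\mathbb E[W]$.

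For $\pi=(1-a)/(m+1)$, this bound applies to $W=S_m$. Together with (2), it yields $(1-\beta)r\le k\pi+\beta^{m+1}$. Since $(m+1)\beta^{m+1}\to0$, we can fix $m$, and hence $\pi$, so that
$$(1-\beta)r<(1-\lambda)\pi.$$

By Proposition 2, the numbers $b_n=-\rho\big(-\frac1{n+1}\sum_{j=0}^n\xi_j\big)$ converge to $(1-\lambda)\pi$. We can therefore fix $n$ and $\sigma>0$ with
$$(1+\sigma)(1-\beta)r<b_n,\qquad\beta(1+\sigma)<1.\tag{4}$$

For $N>n$, apply (R2) to $U=-\xi_0-\beta(1+\sigma)S'_N$, and put $q_j=\mathbb E_Q[\xi_j]$. The coefficients of $\xi_0,\dots,\xi_N$ in $-U$ strictly decrease. Exchanging $\xi_j$ and $\xi_{j+1}$ in $U$ preserves its distribution, so by (R2) it cannot increase its $Q$-expectation. Hence
$$q_0\le q_1\le\dots\le q_N.$$

By (R2), the average of $q_0,\dots,q_n$ is at least $b_n$, so $q_n\ge b_n$. On the other hand, $U\ge-(1+\sigma)S_N$ gives
$$q_0\sum_{j=0}^N\beta^j\le-\mathbb E_Q[U]=-\rho(U)\le(1+\sigma)r.$$
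By (4), there is thus $c_1>0$ with $q_n-q_0\ge c_1$ for all large $N$. It follows that
$$\mathbb E_Q[S'_N-S_N]=\sum_{j=0}^{N-1}\beta^j(q_{j+1}-q_j)-\beta^Nq_N\ge\beta^nc_1-\beta^N.$$
Since $\mathbb E_Q[S_N]\ge r_N\to r$, we obtain $\mathbb E_Q[S'_N]-r\ge\beta^nc_1/2$ for large $N$.

Finally, $\varphi_N(-\sigma)=\rho(U)+\beta\sigma r$, whereas (R2) gives $\varphi_N(0)\ge\rho(U)+\beta\sigma\mathbb E_Q[S'_N]$. This proves (3) with $c=\beta^{n+1}c_1/2$.

Now suppose that $\rho=\rho_\lambda$ with $0<\lambda<1$. Take $\pi=1/2$ and $L_t=(1+\xi_{t-1})\xi_t/2$. The minimum of $S_N$ is zero, so $r_N(i)=(1-\lambda)\mathbb E[S_N\mid i]$ and $r(1)-r(0)=(1-\lambda)/4$.

For $z\in[-1,0]$, the income $L_0+\beta(1-z)S'_N+\beta zr(\xi_0)$ has minimum $\beta zr(0)$, because $\xi_0=1$ implies $L_0\ge1/2$. Writing $\bar r=(r(0)+r(1))/2$, we find that $\varphi_{N,i}$ is affine on $[-1,0]$ with slope
$$\beta\big((1-\lambda)\mathbb E[S'_N]-(1-\lambda)\bar r-\lambda r(0)\big).$$
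Since $(1-\lambda)\mathbb E[S'_N]\to\bar r$, this slope tends to $\beta\lambda(1-\lambda)/8>0$. Thus (3) holds with $\sigma=1$. □

By convexity, (3) implies $\varphi_{N,i}(z)\ge\varphi_{N,i}(0)+cz$ for $z\ge0$. To leave room for perturbations, we will use only
$$\varphi_{N,i}(z)\ge\varphi_{N,i}(0)+cz/2\qquad(z\ge0).\tag{5}$$

## 5 Horizon Dependence of Multilevel Linear Models

Let $g:[0,1]^d\to[0,1]^d$ be continuous and piecewise linear, with finitely many pieces. Write $g=g^+-g^-$, where all components of $g^\pm$ are nonnegative, convex and piecewise linear. To obtain such a decomposition, add to each component of $g$ a large multiple of $\sum_j|l_j|$, where the affine functions $l_j$ define the boundaries of its pieces. Hempel et al. (2013) use such decompositions to express piecewise-linear maps through linear programs.

Let $M$ bound the components of $g^\pm$, and choose $\Lambda\ge1$ with
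$$\|g^+(p)-g^+(p')\|_1+\|g^-(p)-g^-(p')\|_1\le\Lambda\|p-p'\|.$$
Using the asset of Proposition 7, set
$$A=\frac{2dM}{1-\beta},\qquad\theta=\frac1{8(A+2)},\qquad\kappa=\frac{c\theta}4,\qquad\eta=\frac{\kappa}{2\Lambda}.$$
The sale price is $P(i)=r(i)-\eta(A+2)$. Choose $\ell\ge N_0$ with $r(i)-r_\ell(i)\le\eta$ for both $i$. The model is as follows.

- A decision consists of a holding $s\in[0,1]$, a sale $z\in[0,1]$, a forecast $p\in[0,s]^d$, and vectors $u,v$ with
$$s\,g^+(p/s)\le u\le Ms\mathbf 1,\qquad s\,g^-(p/s)\le v\le Ms\mathbf 1.$$
These are linear constraints, obtained by homogenizing the affine pieces of $g^\pm$. At $s=0$ they force $u=v=0$.
- Initially $s_0=1$ and $z_0=0$. In later periods, a forecast error forces a sale:
$$z_t=s_{t-1}-s_t\ge\theta\,\|p_{t-1}-(u_t-v_t)\|.\tag{6}$$
Selling everything is always feasible.
- The period cost is $-L_ts_t-P(\xi_{t-1})z_t+\eta\mathbf 1^\top(u_t+v_t)$.
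- For a target $y\in[0,1]^d$, the terminal cost is
$$f=-s_T\sum_{j=1}^{\ell}\beta^{j-1}L_{T+j}+\frac\kappa\beta\,\|p_T-s_Ty\|.$$

If $\rho$ is not a mean-max mixture, then $P$ is constant and the model has independent prices. The only random coefficient in the period cost is then $-\xi_t$.

**Proposition 8** *Let $\rho$ be neither $\mathbb E$ nor $\max$, let $\beta\in(0,1)$, and let $g$ be a continuous piecewise-linear self-map of $[0,1]^d$. For every $y\in[0,1]^d$, the model above is determinate. For every $T$, its optimal plan has*
$$s_t=1,\qquad p_t=g^{T-t}(y)\qquad(t=0,\dots,T).$$
*Every first decision $x$ with forecast $p$ satisfies $J_T(x)-\min J_T\ge\eta\|p-g^T(y)\|$.*

*Proof.* For $\bar p,w\in[0,1]^d$, the map $z\mapsto\theta\|\bar p-(1-z)w\|$ is a $\theta$-contraction from $[0,1]$ into $[0,\theta]$. Let $\zeta(\bar p,w)$ be its fixed point. The triangle inequality gives
$$\tfrac12\theta\|\bar p-w\|\le\zeta(\bar p,w)\le2\theta\|\bar p-w\|.\tag{7}$$
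Put $y_{T+1}=y$ and $A_{T+1}=0$, and define
$$y_t=g(y_{t+1}),\qquad A_t=\mathbf 1^\top(g^++g^-)(y_{t+1})+\beta A_{t+1}\in[0,A].$$

From a state with $s_{t-1}=0$, only the zero plan is feasible. From any other state, homogeneity lets us rescale to $s_{t-1}=1$. Let $\bar p$ be the rescaled previous forecast. We prove by backward induction that the unique optimal decision is
$$s^*=1-\zeta(\bar p,y_t),\qquad(p,u,v)=s^*\big(y_{t+1},\,g^+(y_{t+1}),\,g^-(y_{t+1})\big).\tag{8}$$
This decision satisfies (6) with equality. For $t=0$, the claim is the same with $s^*=1$.

*Evaluating a decision.* Let $i=\xi_{t-1}$ and $N=T-t+\ell$. Consider a feasible decision with $s>0$, and write $(p,u,v)=s(\hat p,\hat u,\hat v)$. Define
$$\delta=\|\hat p-y_{t+1}\|,\qquad e=\mathbf 1^\top\big(\hat u-g^+(\hat p)+\hat v-g^-(\hat p)\big),\qquad b=e+\Lambda\delta.$$
All three numbers are nonnegative, and
$$\mathbf 1^\top(\hat u+\hat v)\ge A_t-\beta A_{t+1}+e-\Lambda\delta,\qquad\|\hat u-\hat v-y_t\|\le b.\tag{9}$$

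Suppose that $t<T$. By induction, the next period sells the fraction $z'=\zeta(\hat p,y_{t+1})$ of the holding. All later forecasts are correct, so there are no further sales and no terminal penalty. The current risk is therefore $F=-P(i)(1-s)+sH$, where
$$H=\eta\mathbf 1^\top(\hat u+\hat v)+\beta\eta A_{t+1}+\beta\eta z'(A+2-A_{t+1})+\varphi_{N,i}(z').$$
By (5) and (7), the last two terms sum to at least $-r_N(i)+\kappa\delta$. If $t=T$, the same formula for $F$ holds with
$$H=\eta\mathbf 1^\top(\hat u+\hat v)-r_N(i)+\kappa\delta.$$

In both cases, (9) and $\kappa=2\eta\Lambda$ show that
$$H=\eta A_t-r_N(i)+\Delta,\qquad\Delta\ge\eta b,$$
with $\Delta=0$ when $b=0$. Consequently,
$$F=-P(i)+s(\Delta-m),\qquad m=r_N(i)-\eta A_t-P(i)\in[\eta,\ \eta(A+2)].\tag{10}$$
This formula also covers $s=0$, where we set $b=\Delta=0$.

*Comparing with the candidate.* A deviation might pay by reducing the current forced sale. For $t\ge1$, however, (6) and (9) imply
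$$1-s\ge\theta\|\bar p-s^*y_t\|-\theta|s-s^*|-\theta sb=1-s^*-\theta|s-s^*|-\theta sb.$$
Hence $(s-s^*)_+\le2\theta sb$. This also holds for $t=0$, where $s=s^*$.

Let $F^*$ be the risk of (8). Since $4m\theta\le\eta/2$, equation (10) gives
$$F-F^*=s\Delta+m|s-s^*|-2m(s-s^*)_+\ \ge\ \eta|s-s^*|+\tfrac12\eta sb.\tag{11}$$
The right side vanishes only at (8), which completes the induction.

Along the optimal plan every forecast is correct, so $s_t=1$ throughout. For $t=0$, equation (10) gives $F-F^*=\Delta\ge\eta\delta$, which is the last claim. □

Although the seller is nearly indifferent to a sale, the construction does not require exact price values.

**Proposition 9** *There is $\tau_0>0$, independent of $T$ and $y$, such that changing the entries of the price vectors $C(i,j)$ by at most $\tau_0$ leaves all optimal plans in Proposition 8 unchanged. Its loss bound remains valid with $\eta/4$ in place of $\eta$.*

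*Proof.* Repeat the induction with changes of size at most $\tau$. The implied constants below do not depend on $t$, $T$, $y$ or the state. Put $D=|s-s^*|+sb$.

By (7) and (8), each decision on the resulting path is within $O(D)$ of the corresponding decision on the candidate's path. Let $s^*R$ be the random cost that the price changes add to the candidate's path. Since $s^*\ge1/2$, we have $\max|R|=O(\tau)$. The cost added to the deviating path is then $sR+O(\tau D)$ in every outcome.

The term $sR$ amounts to adding $R$ inside the risk measure that defines $\varphi_{N,i}$. The modified function is convex. By (R1), for small $\tau$ it satisfies (3) with $c/2$ in place of $c$, and so it satisfies (5). The number $m$ changes by $O(\tau)$. Thus (11) yields $F-F^*\ge(\eta/2-O(\tau))D$. □

In particular, all data other than $y$ can be chosen rational when $\beta$ and the pieces of $g$ are rational.

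**Corollary 10** *Fix $\rho$ and $\beta\in(0,1)$. All determinate models with independent prices are horizon stable if and only if $\rho$ is a mean-max mixture. All determinate models are horizon stable if and only if $\rho$ is $\mathbb E$ or $\max$.*

*Proof.* Sufficiency is Proposition 5. For necessity, apply Proposition 8 with $g(p)=1-p$ and $y=0$. For every $T$, the optimal first decision for horizon $T$ loses at least $\eta$ at horizon $T+1$. □

## 6 Arbitrary Decision Sequences and Undecidability

We recall the standard simulation of machines by affine maps (Moore 1990, Koiran et al. 1994). Encode a string $a_1a_2\dots$ over $\{0,\dots,k-1\}$ as $\sum_j2a_j(2k)^{-j}$. The codes of strings beginning with $a$ lie in $I_a=[a/k,(2a+1)/(2k)]$, and these intervals are disjoint. Deleting a known first symbol, or prepending a given one, is a rational affine operation on the code.

A *symbolic system* consists of distinct boxes $B_j$, each a product of $d$ such intervals, together with rational affine maps $g_j$ and labels in $\{0,1\}$. One step applies $g_j$ on $B_j$. A point $y$ is *valid* if its iterates $y^{(0)}=y,y^{(1)},\dots$ all lie in the boxes. Its $n$th *output* $o_n(y)$ is the label of the box containing $y^{(n)}$. We need two systems.

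- The **shift** has $d=1$ and $k=2$. It outputs and deletes the first symbol. Every binary sequence is the output of a valid point.
- The **universal system** has $d=3$. Its coordinates encode the two halves of the tape and the control state of a universal Turing machine, with $0$ as the blank symbol. The control state also records the parity of the step count, which serves as the label. In the halting state the label is $0$ and the map is the identity. Each input gives a computable rational valid point, whose output alternates until the machine halts and is zero afterwards.

**Corollary 11** *Let $\rho$ be neither $\mathbb E$ nor $\max$, and let $\beta\in(0,1)$. There are determinate models, fixed apart from the target $y$, with the following properties. Their prices are independent unless $\rho$ is a mean-max mixture.*

*(a) For every binary sequence $(a_T)_{T\ge1}$, some target makes a designated coordinate of the optimal first decision equal to $a_T$ at every horizon $T\ge1$. Choosing the opposite value loses at least a fixed positive amount.*

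*(b) It is undecidable, given a rational target, whether the optimal first decision is eventually constant in $T$. The model's data are rational if $\beta$ is.*

*Proof.* Given a symbolic system, send each point of $B_j\times[0,1]$ to its image under $g_j$, followed by the label of $B_j$. The boxes are disjoint and closed. Interpolating on a rational triangulation compatible with them, and then clipping to $[0,1]$, gives a continuous piecewise-linear self-map $g$ of $[0,1]^{d+1}$. For valid $y$ and $T\ge1$,
$$g^T(y,0)=\big(y^{(T)},\,o_{T-1}(y)\big).$$
Now apply Propositions 8 and 9. The shift gives (a). For the universal system, the first decision is eventually constant exactly when the machine halts, which gives (b). □

## 7 Finite Markov Models with AVaR and MSD

Continuous decisions are not essential. We now apply the same backward definition of optimality to a finite Markov decision process with a terminal cost. The iterates are stored in expected costs that shrink geometrically. Related rescalings appear in Kruglikov and Rypdal (2006) and Balaji et al. (2019).

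**Proposition 12** *Let $\rho$ be $\mathrm{AVaR}_\alpha$ or $\mathrm{MSD}_\gamma$, and let $0<\beta<1/2$. For each symbolic system there is a stationary process with $2d+5$ states, finitely many actions, and terminal cost affine in $y$, with the following property. For all valid $y$ and $T\ge1$, the unique optimal first action is $o_{T-1}(y)$. The other first action is worse by a positive constant independent of $T$ and $y$.*

*Proof.* Set $(\pi,w)=(\alpha,1)$ for AVaR and $(\pi,w)=(1/2,\,1/2+\gamma/4)$ for MSD. In both cases $w>\pi$. Each period has an independent coin $\xi_t\in\{0,1\}$ with mean $\pi$. Every action incurs the charge $K\xi_t$, where $K=8(1-\beta)/(1-2\beta)$. All other costs will total at most $2$ in absolute value.

Since $K-\beta K/(1-\beta)=8$, the outcomes with $\xi_t=1$ are the worst ones. When $\pi=1/2$, the mean also separates them from the rest. For both measures, therefore,
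$$\rho(Z_t)=w\,\mathbb E[Z_t\mid\xi_t=1]+(1-w)\,\mathbb E[Z_t\mid\xi_t=0].\tag{12}$$
The coin charges contribute the same amount to (12) under every plan, so we omit them from now on.

The states are registers $(j,\pm)$ for $j=0,\dots,d$, a costless absorbing state, a reporter, and a start state. Let $m_n$ be the expected cost under optimal play with $n$ decisions left. For a small $\mu>0$, put $Y_n=\mu^n(1,y^{(n)})\in\mathbb R^{d+1}$. We will ensure that
$$m_n(j,\pm)=\pm(Y_n)_j.\tag{13}$$
The case $n=0$ defines the terminal costs of the registers. All other terminal costs are zero.

Let $H$ be a linear form with $\sum_j|H_j|\le\beta$. Move to $(j,\operatorname{sign}H_j)$ with probability $|H_j|/\beta$, and to the absorbing state otherwise. Under (13), the discounted expected continuation cost is then $H(Y_n)$.

An action may use one form $H^1$ when $\xi_t=1$ and another form $H^0$ when $\xi_t=0$. Its risk and its mean are then given by
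$$wH^1+(1-w)H^0\qquad\text{and}\qquad\pi H^1+(1-\pi)H^0.$$
Since $w\ne\pi$, these can be any two sufficiently small linear forms.

Give each register one action for each box $B_k$. Let $c_k$ be the center of that box, and identify affine functions of $y$ with linear forms in $(1,y)$. Action $k$ has risk form $\mu(c_k^\top c_k-2c_k^\top y)$. At register $(j,\pm)$ it has mean form $\pm\mu\,(1,g_k(y))_j$. All these forms are realizable for small $\mu$.

A point in a box is strictly closer, in Euclidean distance, to that box's center than to any other center. The unique optimal action is therefore the box containing $y^{(n)}$, and (13) follows by induction.

The reporter has the same actions and risk forms, with mean forms zero. If box $k$ has label $a$, action $k$ also incurs the immediate cost $(2a-1)(w-\xi_t)$. This cost contributes nothing to (12), so the reporter selects the same box as the registers. Hence
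$$m_{n+1}(\text{reporter})=(2o_n(y)-1)(w-\pi).$$

At the start state, action $0$ leads to the reporter and action $1$ leads to the absorbing state. Their risks differ by $\beta(2o_{T-1}(y)-1)(w-\pi)$, as required. The reporter is visited at most once, and its cost and the terminal cost each have absolute value at most $1$. This justifies the bound used for (12). □

With the shift, one process with seven states and at most two actions per state produces every binary sequence. With the universal system, it is undecidable whether the first action of a fixed finite process eventually stops changing.

## 8 Consequences for Modeling and Concluding Remarks

Outside the exceptional cases, the time consistency established by Eckstein et al. does not extend to rolling horizons, even asymptotically. Take $g(p)=1-p$ and $y=0$ in Proposition 8, and let the planner advance the horizon by one period before making the second decision. By (11), the decision originally planned for that period is now suboptimal by at least $\eta/2$, however large $T$ is.

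These results concern worst-case models, and they have limits. The margin $\eta$ in the general construction depends on $\rho$, $\beta$ and $g$, and may be small. We have shown a loss comparable to the myopic guarantee only for AVaR. Proposition 9 perturbs prices, but not constraints or probabilities. The finite processes of Section 7 rely on exact cancellations, and we make no robustness claim for them.

Two questions remain. We do not know whether uniqueness can be dropped from the second part of Proposition 5. It would also be useful to find structural conditions, for example in inventory or supply-chain models, that guarantee horizon stability under AVaR or MSD.
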